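# Width Traps Langevin Sampling of Bayesian Neural Networks at the Gaussian Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin dynamics explores the posterior of a very wide neural network as quickly as it explores the prior. Known guarantees of this kind generally need a width quadratic in the sample size $n$. We determine what the sampler does at near-linear width. Consider a two-layer classifier with a bounded smooth activation, a Gaussian prior, incoherent inputs, arbitrary labels, and width $m\ge n^{1+\alpha}$. Started from the prior, Langevin dynamics converges in logarithmic time, at asymptotically the prior rate, to a law that it does not leave for time $\exp(n^c)$. This law makes the predictions of the infinite-width Gaussian process, whether or not the true posterior does. A dichotomy follows: either the posterior predicts like the Gaussian process, or its Poincaré constant is at least $\exp(n^c)$. For a single-index problem in dimension $d$, the second alternative holds throughout $n^{1+\alpha}\le m\ll n^2/d$. There the posterior has vanishing test error, while the apparently converged sampler does not.

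## 1 Introduction

A two-layer network with somewhat more neurons than observations is easy to fit, because training its output layer is already enough. Sampling its Bayesian posterior is known to be easy at larger widths. For width $m$ and $n$ observations, Tiwary, Jhajharia and Banerjee (2026) show that the Poincaré and logarithmic Sobolev constants of the posterior approach those of the prior when $m\gg n^2$. For isotropic inputs in dimension $d\le n$, their condition becomes $m\gg n^2/d$. They ask whether the width that helps optimization also helps posterior exploration.

Two questions remain. The first is what the sampler does at the widths that suffice for optimization. The second is whether fast sampling is compatible with feature learning. A main reason to sample a finite network is that it may predict better than its Gaussian process (GP) limit, whose posterior is already log-concave.

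We answer both questions for two-layer binary classifiers. The labels are arbitrary. The inputs satisfy an incoherence condition that holds for polynomially many random points on a sphere, and the width exceeds $n$ by at least a polylogarithmic factor.

Our main result follows the unmodified Langevin diffusion from a prior draw (Theorem 1). Within logarithmic time, its law is close in total variation to a fixed measure $\nu$. It stays close for a time that is exponential in a power of $m/n$, and during this time it forgets its past at asymptotically the prior rate. Independent chains therefore agree, and their autocorrelations decay quickly.

The measure $\nu$ need not be the posterior. Its hidden layer reproduces the infinite-width kernel, and its predictions match those of the GP classifier on training and held-out inputs (Theorem 2). This gives a converse to the existing guarantees. Unless its Poincaré constant is stretched-exponentially large, the posterior is close to $\nu$ and so predicts like the GP (Theorem 3).

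The slow alternative occurs on simple data. For a single-index problem and all widths $n^{1+\alpha}\le m\ll n^2/d$, the posterior learns the target and the sampler does not (Theorem 4). Thus near-linear width makes the sampler appear to converge, while convergence to the posterior can require width $n^2/d$.

**Related Work.** Wide networks have GP priors (Neal, 1996), and at fixed data their posteriors converge as well (Hron et al., 2020). Hron et al. (2022) and Pezzetti et al. (2025) use this limit to design samplers. McDonald and Barron (2024) sample a different two-layer posterior with quadratically many parameters. In these works, and in Tiwary et al. (2026), the sampler reaches its target. Our theorem also covers widths at which it does not.

Lazy-training analyses keep the weights near initialization (Jacot et al., 2018; Chizat et al., 2019). They do not apply on our time scale, because Langevin noise decorrelates the weights in unit time. Avidan et al. (2023) describe this diffusive regime by a replica calculation at infinite width and fixed $n$.

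Statistical-physics calculations predict that feature learning begins through first-order transitions (Rubin et al., 2024). Closest to our work, Baglioni et al. (2026) predict that a few hidden units condense at proportional width, and they observe metastable chains numerically. Bandeira et al. (2022) prove free-energy barriers for constructed regression models with unfavorable initializations. We prove metastability for neural networks from the prior initialization, and we identify the metastable law for every labeling.

The proof combines a leave-one-out comparison, in the spirit of Ma et al. (2020), with coupling by change of measure (Arnaudon et al., 2006). We take the use of convexity in the output weights and the evidence bound from Tiwary et al. (2026). Moment comparison and spectral approximation are standard for random features (Avron et al., 2017; Mei et al., 2022), as is the low-degree barrier for kernels (Ghorbani et al., 2021).

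## 2 Setup and Preliminaries

### 2.1 Model and posterior

The data are $(x_i,y_i)_{i=1}^n$, with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. Neuron $j$ has parameters $\theta_j=(a_j,w_j)\in\mathbb R^{1+d}$. We call $A=(a_j)_{j\le m}$ the head and $W=(w_j)_{j\le m}$ the hidden weights. There are $p=m(d+1)$ parameters. Define

$$
f_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\phi(w_j^\top x),\qquad
\ell(z)=\sum_{i=1}^n\log(1+e^{-y_iz_i}),\qquad V(\theta)=\ell(f(\theta)),
$$

where $f(\theta)=(f_\theta(x_i))_{i\le n}$. The prior is $\gamma=N(0,I_p)$, and the posterior is $\pi=Z^{-1}e^{-V}\gamma$. Let $\mu_W$ be the posterior law of $A$ given $W$. It is $1$-strongly log-concave.

**Remark 2.1.** Replacing $\phi$ by $\sqrt2\sigma\phi(\sigma\,\cdot)$ gives the binary two-layer model of Tiwary et al. (2026) with a centered prior of variance $\sigma^2$. Times and Poincaré constants are then measured in units of $\sigma^2$.

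### 2.2 Langevin dynamics and the Gaussian process

The sampler is

$$
d\theta(t)=-\bigl(\theta(t)+\nabla V(\theta(t))\bigr)dt+\sqrt2\,dB(t),\qquad\theta(0)\sim\gamma. \tag{1}
$$

Its drift is smooth and has linear growth. Write $P_t$ for its transition kernel and $\rho_t$ for the law of $\theta(t)$. The Poincaré constant $C_{\rm P}(\pi)$ is the least $C$ such that $\operatorname{Var}_\pi(g)\le C\,\mathbb E_\pi\|\nabla g\|^2$ for all smooth $g$. The prior has constant $1$ and relaxes at rate $1$.

The infinite-width and empirical kernels are

$$
K(x,x')=\mathbb E_{w\sim N(0,I_d)}\bigl[\phi(w^\top x)\phi(w^\top x')\bigr],\qquad
\widehat K_W(x,x')=\frac1m\sum_j\phi(w_j^\top x)\phi(w_j^\top x').
$$

We use the same symbols for their Gram matrices. The *GP posterior* is the centered Gaussian process with covariance $K$, reweighted by $e^{-\ell}$. Put $\operatorname{sig}(z)=1/(1+e^{-z})$. A law $\mu$ on networks or functions has predictive probability $\operatorname{pred}_\mu(x)=\mathbb E_\mu\operatorname{sig}(f(x))$.

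### 2.3 Assumptions

Fix an integer $k\ge3$. Constants $c,C>0$ depend only on $k$ and $\phi$, and may change between lines.

**Assumption 1 (Activation).** The activation is smooth, and $\phi,\phi',\dots,\phi^{(k)}$ are bounded.

Define

$$
\chi_k=\max\Bigl\{1,\ \lambda_{\max}\bigl[(x_i^\top x_{i'})^k\bigr]_{i,i'\le n}\Bigr\},\quad
R=\Bigl(\frac m{n\chi_k}\Bigr)^{\frac1{4k+8}},\quad
\varepsilon=\Bigl(\frac{n\chi_k}m\Bigr)^{1/4},\quad T=e^{R/4}.
$$

**Assumption 2 (Width).** $R\ge\log^2p$. Equivalently, $m\ge n\chi_k(\log p)^{8k+16}$.

**Remark 2.2 (Input geometry).** If $|x_i^\top x_{i'}|\le n^{-1/k}$ for all $i\ne i'$, then $\chi_k\le2$. This holds with high probability for $n\le d^{k/3}$ uniform points on the sphere. The global bound of Tiwary et al. (2026, Corollary B.2) requires $m\gg n\chi_1$, and $\chi_1\ge n/d$ for all unit inputs.

## 3 Metastability at near-linear width

Let $\bar\nu$ be the law of $W(t)$ at an independent uniform time $t\in[T/2,T]$. Define the *metastable law*

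$$
\nu(dA,dW)=\mu_W(dA)\,\bar\nu(dW).
$$

**Theorem 1 (Rapid convergence to a kernel phase).** Suppose Assumptions 1 and 2 hold, and $p$ is sufficiently large in terms of $k$ and $\phi$. The following hold for every choice of labels.

(i) For all $s,t\in[0,T]$,

$$
\mathbb E\,\bigl\|P_t(\theta(s),\cdot)-\nu\bigr\|_{\rm TV}\le p^Ce^{-(1-\varepsilon)t}+e^{-R/10}. \tag{2}
$$

In particular, $\|\rho_t-\nu\|_{\rm TV}$ satisfies the same bound.

(ii) Fix any further inputs $x_{n+1},\dots,x_{2n}$ in the unit ball. With $\nu$-probability at least $1-e^{-R/10}$, the Gram matrices on all $2n$ inputs satisfy

$$
(1-\varepsilon)(K+I)\preceq\widehat K_W+I\preceq(1+\varepsilon)(K+I). \tag{3}
$$

**Proof sketch.** Appendix A gives the full proof. The posterior can have important regions far from $\nu$, so we control curvature only along the trajectory.

**Step 1. Bound the force on a fresh neuron.** The residual $r=\nabla\ell(f)$ acts on a neuron through the potential $m^{-1/2}a\sum_ir_i\phi(w^\top x_i)$. Incoherence bounds the $k$th derivative of this sum everywhere. Its lower derivatives at a Gaussian point are then controlled by $r^\top Kr/m$, except with probability $e^{-R}$ (Lemma A.1). Convexity in the head shows that this quantity is small on average over each unit time interval (Lemma A.2).

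**Step 2. Make each actual neuron fresh.** The residual depends on the whole past of every neuron. We compare (1) with a system in which one neuron is removed from the loss, and steer that system to meet (1) at a prescribed time. Convexity in the logits makes the steering cost small. Girsanov's theorem then transfers probabilities as small as $e^{-R}$ between the two systems (Lemma A.4).

**Step 3. Close the argument.** Step 2 needs curvature control only for the original system and only up to the present time. A stopping-time argument therefore extends the control to exponentially long times (Proposition A.5).

**Step 4. Identify the law.** Nearby trajectories contract at rate $1-\varepsilon$, and chaining these contractions gives (2). Step 2 also shows that each neuron is nearly Gaussian given the earlier ones. A matrix martingale inequality then gives (3). ∎

**Remark 3.1 (Width and scope).** For orthonormal inputs and $\phi=\tanh$, the matrix $K$ is a positive constant times $I$, while $\widehat K_W$ is singular if $m<n$. The width in (ii) is thus optimal up to logarithmic factors. We have not optimized the exponent in $R$. Deeper networks and discrete-time samplers are not treated.

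## 4 Predictions and the Poincaré constant

### 4.1 The sampler predicts like the Gaussian process

**Theorem 2 (GP predictions).**

(i) Under the hypotheses of Theorem 1, there is a coupling of $\theta\sim\nu$ with a draw $f^{\rm GP}$ from the GP posterior such that

$$
\frac1n\sum_{i=1}^n\mathbb E\bigl|\operatorname{sig}(f_\theta(x_i))-\operatorname{sig}(f^{\rm GP}(x_i))\bigr|^2\le C\sqrt\varepsilon .
$$

(ii) Consider a sequence of problems with $p\to\infty$, each with i.i.d. data from an arbitrary distribution. Suppose Assumption 1 holds, and Assumption 2 holds with probability tending to one. Then, for a fresh input $x$ from the same distribution,

$$
\mathbb E\,\bigl|\operatorname{pred}_\nu(x)-\operatorname{pred}_{\rm GP}(x)\bigr|\to0.
$$

**Proof sketch.** Given $W$, the network under $\nu$ is exactly a GP classifier with kernel $\widehat K_W$. Inequality (3) and convexity of the loss couple the two classifiers on the training set. Symmetrization extends the comparison to fresh inputs. Appendix B.1 gives the details. ∎

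### 4.2 A dichotomy for the posterior

**Theorem 3 (Gaussian process or slow mixing).** Under the hypotheses of Theorem 1, for every choice of labels,

$$
\|\pi-\nu\|_{\rm TV}\le2e^{-R/10}\qquad\text{or}\qquad C_{\rm P}(\pi)>e^{R/5}.
$$

*Proof.* We have $V\le n+\sum_i|f_\theta(x_i)|$. Under $\gamma$, each logit is conditionally a centered Gaussian with variance at most $C$. Hölder's inequality gives $\mathbb E_\pi(d\gamma/d\pi)^2=Z\,\mathbb E_\gamma e^V\le e^{Cn^2}$. If $C_{\rm P}(\pi)\le e^{R/5}$, decay in $L^2(\pi)$ yields

$$
\|\rho_T-\pi\|_{\rm TV}\le\exp\bigl(Cn^2-e^{R/20}\bigr)\le e^{-R},
$$

because $R\ge\log^2p$. Combine this with (2) at $t=T$. ∎

In the first case, the sampler reaches the posterior in logarithmic time, and the posterior predicts like the GP. A posterior that improves on the GP by a constant amount must fall in the second case.

### 4.3 A problem on which the sampler converges to the wrong law

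Let $x$ be uniform on the unit sphere of $\mathbb R^d$. Fix a unit vector $u$ and set

$$
y=(-1)^{\lfloor\sqrt d\,u^\top x\rfloor}.
$$

Let $\operatorname{err}(\mu)=\mathbb E_{x,y}\mathbb E_\mu\operatorname{sig}(-yf(x))$ be the mean probability that $\mu$ assigns to the wrong label.

**Theorem 4 (False convergence).** Take $\phi=\tanh$ and $n$ independent observations from this model. Fix $\alpha>0$ and an integer $b\ge2$. Let $d\to\infty$ with

$$
n\le d^b,\qquad n^{1+\alpha}\le m=o(n^2/d).
$$

Then $\operatorname{err}(\pi)\to0$ in probability. However, there are $c,C>0$, depending only on $\alpha$ and $b$, such that with probability tending to one,

$$
\inf_{C\log n\le t\le\exp(n^c)}\operatorname{err}(\rho_t)\ge c
\qquad\text{and}\qquad C_{\rm P}(\pi)\ge\exp(n^c).
$$

**Proof sketch.** About $\sqrt{m/d}$ neurons aligned with $u$ fit the labels at prior cost $O(\sqrt{md})=o(n)$, so the posterior generalizes. The GP mean is close to a polynomial of bounded degree, which cannot follow the sign changes of the target. Theorems 1–3 transfer this failure to the sampler. Appendix B.2 gives the details. ∎

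**Table 1.** The single-index problem with $d\le n\le d^b$ and $m\ge n^{1+\alpha}$. The limit of $C_{\rm P}$ in the second row is due to Tiwary et al. (2026). The other entries follow from Theorems 1–4.

| Width | Sampler at times $C\log m\le t\le e^{n^c}$ | Posterior | $C_{\rm P}(\pi)$ |
|---|---|---|---|
| $m\ll n^2/d$ | GP predictions | error tends to $0$ | at least $e^{n^c}$ |
| $m\gg n^2/d$ | GP predictions | GP predictions | tends to $1$ |

## A Appendix: Metastability bounds

### A.1 Conventions

Throughout this appendix, the hypotheses of Theorem 1 hold. Thus $R$ exceeds any fixed constant, $p^C\le e^{R/100}$, and $m\ge nR^{4k+8}$. Put

$$
\eta=\sqrt{n\chi_k/m},\qquad\delta=R^{k+1}\eta=\varepsilon/R .
$$

Note that $\eta\ge m^{-1/2}$. Let $\gamma_1$ be the prior of one neuron, and let $h(w)=(\phi(w^\top x_i))_{i\le n}$. For $v\in\mathbb R^n$, define

$$
g_v(w)=\frac{\langle v,h(w)\rangle}{\sqrt m},\qquad\psi_v(a,w)=a\,g_v(w),\qquad
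|v|_*^2=\frac{v^\top Kv+\chi_k\|v\|^2}m,
$$

$$
\Gamma_v(\vartheta)=\sup_{\|\vartheta'-\vartheta\|\le1}\bigl(|\psi_v|+\|\nabla\psi_v\|+\|\nabla^2\psi_v\|_{\rm op}\bigr)(\vartheta').
$$

Both $|v|_*$ and $\Gamma_v(\vartheta)$ are seminorms in $v$. Assumption 1 and Cauchy–Schwarz give

$$
|v|_*\le C\eta\|v\|,\qquad\Gamma_v(a,w)\le C(1+|a|)\,\eta\|v\|. \tag{4}
$$

The residual $r=r(\theta)=\nabla\ell(f(\theta))$ satisfies $\|r\|_\infty\le1$ and $\nabla_{\theta_j}V=\nabla\psi_r(\theta_j)$. In particular, $\|\nabla V\|\le CRn$ whenever $\max_j|a_j|\le R+1$. We write $r(t)=r(\theta(t))$.

### A.2 The force on a fresh neuron

**Lemma A.1 (Ridge sums).** For every $v\in\mathbb R^n$,

$$
\|g_v\|_{L^4(\gamma_1)}\le C|v|_*,\qquad\gamma_1\bigl(\Gamma_v>R^k|v|_*\bigr)\le e^{-R}.
$$

*Proof.* Put $F_s=\|\nabla^sg_v\|_{\rm HS}$ for $0\le s\le k$. Then $\|F_0\|_2\le|v|_*$. At every $w$,

$$
F_k^2=\frac1m\sum_{i,i'}v_iv_{i'}\,\phi^{(k)}(w^\top x_i)\,\phi^{(k)}(w^\top x_{i'})\,(x_i^\top x_{i'})^k\le C|v|_*^2 .
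$$

In $\mathbb EF_s^2$, the squared norm of the degree-$l$ Hermite component of $g_v$ has weight $(l)_s=l(l-1)\cdots(l-s+1)$. Since $(l)_s\le k^k+(l)_k$, we obtain $\|F_s\|_2\le C|v|_*$ for all $s\le k$.

For $q\ge2$, Gaussian measure satisfies $\|F-\mathbb EF\|_q\le C\sqrt q\,\|\nabla F\|_q$ (Pisier, 1986). As $\|\nabla F_s\|\le F_{s+1}$, downward induction gives $\|F_s\|_q\le Cq^{(k-s)/2}|v|_*$. This proves the first claim.

Taylor's theorem and the uniform bound on $F_k$ give

$$
\Gamma_v(a,w)\le C(1+|a|)\Bigl(|v|_*+\sum_{s<k}F_s(w)\Bigr).
$$

Hence $\|\Gamma_v\|_q\le Cq^{(k+1)/2}|v|_*$. Apply Markov's inequality with $q=R$. ∎

The quantity $|r(t)|_*$ can be large at initialization. The next lemma controls its time integral.

**Lemma A.2 (Residual energy).** For every $t\ge0$,

$$
\mathbb P\Bigl(\int_t^{t+2}|r(s)|_*^2\,ds>CR\eta^2\Bigr)\le p^Ce^{-R}.
$$

*Proof.* **Change of initial law.** Under $\gamma$, each logit is conditionally a centered Gaussian with bounded variance. Thus $\mathbb E_\gamma V\le Cn$ and $\gamma(V>nR)\le e^{-R}$. Jensen's inequality gives $Z\ge e^{-Cn}$, so $\pi\le e^{Cn}\gamma$. Also $d\gamma/d\pi\le e^V$. If $\mathbb P_\pi$ denotes the stationary process, every path event $E$ therefore satisfies

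$$
\mathbb P(E)\le e^{-R}+e^{nR}\,\mathbb P_\pi(E). \tag{5}
$$

**Lower bound on the empirical kernel.** We use a lower-tail argument of the type in Oliveira (2016). Nonnegative i.i.d. variables satisfy

$$
\mathbb P\Bigl(\frac1m\sum_jY_j\le\mathbb EY-z\Bigr)\le\exp\Bigl(-\frac{mz^2}{2\,\mathbb EY^2}\Bigr).
$$

For a unit vector $v$, take $Y_j=g_v(w_j)^2$ and $z=|v|_*^2/2$. By Lemma A.1, we have $v^\top Kv\le2v^\top\widehat K_Wv+\chi_k$ except with prior probability $e^{-cm}$.

Both matrices have norm at most $Cn$. A net of mesh $c/n$ shows that

$$
\mathcal B=\{W:K\not\preceq2\widehat K_W+2\chi_kI\}
$$

has prior probability at most $(Cn)^ne^{-cm}$. By (5), $\mathbb P(W(s)\in\mathcal B)\le2e^{-R}$ for every $s$.

**Energy in the head.** Put $X=\nabla_AV$. Then $\|X\|^2=r^\top\widehat K_Wr$ is bounded, and $\operatorname{div}_AX\le Cn$. Convexity gives $-\langle A,X\rangle=-\langle f,r\rangle\le\ell(0)\le n$. For smooth compactly supported $F$, integration by parts yields

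$$
\begin{aligned}
\pi(F^2\|X\|^2)&=\pi\bigl(F^2(\operatorname{div}_AX-\langle A,X\rangle)\bigr)+2\pi\bigl(F\langle X,\nabla_AF\rangle\bigr)\\
&\le Cn\,\pi(F^2)+\tfrac12\pi(F^2\|X\|^2)+2\pi(\|\nabla F\|^2).
\end{aligned}
$$

Thus, if $\mathscr L$ is the generator of (1), the self-adjoint operator $\mathscr L+\|X\|^2/4$ on $L^2(\pi)$ is at most $Cn$. The Feynman–Kac formula, used as in Kipnis and Landim (1999, Appendix 1), gives

$$
\mathbb E_\pi\exp\Bigl(\frac14\int_t^{t+2}\|X\|^2ds\Bigr)\le e^{Cn}.
$$

By Markov's inequality and (5), $\int_t^{t+2}\|X\|^2ds\le12nR$ except with $\mathbb P$-probability $2e^{-R}$.

Outside $\mathcal B$, we have $|r|_*^2\le2\|X\|^2/m+3\eta^2$. On $\mathcal B$, (4) gives $|r|_*^2\le Cn\eta^2$. The time spent in $\mathcal B$ during $[t,t+2]$ exceeds $1/n$ with probability at most $4ne^{-R}$. Adding the two contributions proves the lemma. ∎

### A.3 Decoupling one neuron

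Let $f^{(j)}$ be $f$ with the $j$th summand deleted. Put $V^{(j)}=\ell(f^{(j)})$ and $r^{(j)}=\nabla\ell(f^{(j)})$. Define

$$
D(\theta)=\max_l\Gamma_{r(\theta)}(\theta_l).
$$

The next estimates involve $D$ at only one of the two points being compared.

**Lemma A.3 (One-sided estimates).** Suppose $\theta$ has $\max_l|a_l|\le R$, and $\Delta=\theta-\theta'$ has norm at most $1$. Then

$$
\langle\nabla V(\theta)-\nabla V(\theta'),\Delta\rangle\ge-\bigl(D(\theta)+CR^2\eta^2\bigr)\|\Delta\|^2, \tag{6}
$$

$$
\langle\nabla V(\theta)-\nabla V^{(j)}(\theta'),\Delta\rangle\ge-2D(\theta)\|\Delta\|-CR^2\eta^2. \tag{7}
$$

*Proof.* Let $f'=f(\theta')$ for (6), and let $f'=f^{(j)}(\theta')$ for (7). Put $r=r(\theta)$, $r'=\nabla\ell(f')$ and $v=r-r'$. Since $0\preceq\nabla^2\ell\preceq I/4$,

$$
\langle v,f(\theta)-f'\rangle\ge4\|v\|^2 .
$$

For each neuron $l$ present in both networks, write $\psi_{r'}=\psi_r-\psi_v$. Taylor's theorem and (4) give

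$$
\langle\nabla\psi_r(\theta_l)-\nabla\psi_{r'}(\theta_l'),\Delta_l\rangle\ge\psi_v(\theta_l)-\psi_v(\theta_l')-\bigl(D+CR\eta\|v\|\bigr)\|\Delta_l\|^2 .
$$

For (6), the differences of $\psi_v$ sum to $\langle v,f(\theta)-f'\rangle$. The left side of (6) is therefore at least $4\|v\|^2-(D+CR\eta\|v\|)\|\Delta\|^2$. Minimize over $\|v\|$ and use $\|\Delta\|\le1$.

For (7), the differences sum to $\langle v,f(\theta)-f'\rangle-\psi_v(\theta_j)$, and $|\psi_v(\theta_j)|\le CR\eta\|v\|$. Neuron $j$ contributes $\langle\nabla\psi_r(\theta_j),\Delta_j\rangle\ge-D\|\Delta\|$. The total is at least $4\|v\|^2-CR\eta\|v\|-2D\|\Delta\|$. Minimize again. ∎

Write $D(t)=D(\theta(t))$, and define the stopping time

$$
\tau=\inf\Bigl\{t\ge0:\ \max_j|a_j(t)|\ge R\ \text{ or }\int_{(t-1)_+}^tD(s)^2ds\ge\delta^2\Bigr\}.
$$

For $t\le\tau$, splitting into unit intervals gives

$$
\int_0^te^{-(t-s)}D(s)^2ds\le2\delta^2,\qquad\int_0^tD(s)\,ds\le\delta(t+1). \tag{8}
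$$

Let $\rho_t^{(j)}$ be the time-$t$ law of (1) with $V$ replaced by $V^{(j)}$. Under this law, neuron $j$ has distribution $\gamma_1$ and is independent of the others.

**Lemma A.4 (Decoupling).** There is $\kappa=C\delta\sqrt R$ such that, for all $t$, all $j$ and all Borel sets $E$,

$$
\begin{aligned}
\mathbb P(\theta(t)\in E,\ t<\tau)&\le e^\kappa\rho_t^{(j)}(E)+e^{-R},\\
\rho_t^{(j)}(E)&\le e^\kappa\bigl(\rho_t(E)+\mathbb P(\tau\le t)\bigr)+e^{-R}.
\end{aligned}
$$

*Proof.* Assume $t>0$. Using the same initial point and Brownian motion as (1), let

$$
d\theta'=-\bigl(\theta'+\nabla V^{(j)}(\theta')\bigr)ds+U\,ds+\sqrt2\,dB .
$$

Put $\Delta=\theta-\theta'$ and $G=\nabla V(\theta)-\nabla V^{(j)}(\theta')$, so that $\dot\Delta=-\Delta-G-U$. Set $t_1=(t-e^{-R})_+$ and $\lambda(s)=(e^{t-s}-1)^{-1}$. Choose the adapted control

$$
U(s)=\begin{cases}
\lambda(s)\Delta(s),&s<t_1\wedge\tau,\\
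\Delta(t_1)/(t-t_1)-\Delta(s)-G(s),&t_1\le s<t\wedge\tau,\\
0,&\text{otherwise.}
\end{cases}
$$

**First interval.** As long as $\|\Delta\|\le1$, inequality (7) and Young's inequality give

$$
\frac d{ds}\|\Delta\|^2\le-\frac32(1+\lambda)\|\Delta\|^2+\frac{8D^2}{1+\lambda}+CR^2\eta^2 .
$$

By (8), $\|\Delta\|^2\le C\delta^2<1$, so this estimate holds on the whole interval. Since $\dot\lambda=\lambda(1+\lambda)$ and $\lambda/(1+\lambda)=e^{-(t-s)}$,

$$
\frac d{ds}\bigl(\lambda\|\Delta\|^2\bigr)+\frac12\|U\|^2\le8e^{-(t-s)}D^2+CR^2\eta^2\lambda .
$$

We have $\int_0^{t_1}\lambda\le2R$ and $R^3\eta^2\le\delta^2$. Integration therefore gives

$$
\bigl(\lambda\|\Delta\|^2\bigr)(t_1\wedge\tau)+\frac12\int_0^{t_1\wedge\tau}\|U\|^2ds\le C\delta^2. \tag{9}
$$

**Second interval.** Here $\Delta$ decreases linearly, and it reaches zero at time $t$ if $t<\tau$. We have $\|\Delta\|+\|G\|\le CRn$. By (9), this interval contributes at most

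$$
\frac{2\|\Delta(t_1)\|^2}{t-t_1}+Ce^{-R}R^2n^2\le C\delta^2
$$

to $\int\|U\|^2$.

**Change of measure.** We have shown that $\int_0^t\|U\|^2\le C\delta^2$ almost surely, and that $\theta'(t)=\theta(t)$ on $\{t<\tau\}$. Put

$$
L=\exp\Bigl(-\frac1{\sqrt2}\int_0^t\langle U,dB\rangle-\frac14\int_0^t\|U\|^2ds\Bigr),\qquad d\mathbb Q=L\,d\mathbb P .
$$

By Girsanov's theorem, $\theta'(t)$ has law $\rho_t^{(j)}$ under $\mathbb Q$. Under either measure, $\log L$ is a martingale term of quadratic variation at most $C\delta^2$, plus a term of size at most $C\delta^2$. Hence $\mathbb P(\log L<-\kappa)\le e^{-R}$ and $\mathbb Q(\log L>\kappa)\le e^{-R}$. These bounds give the two claims. ∎

### A.4 The exit time

**Proposition A.5.** $\mathbb P(\tau\le3T)\le e^{-R/2}$.

*Proof.* Let $E_j=\{\theta:\Gamma_{r^{(j)}}(\theta_j)>R^k|r^{(j)}|_*\}$, and let $E=\bigcup_jE_j$. Since $r^{(j)}$ does not depend on $\theta_j$, Lemma A.1 gives $\rho_t^{(j)}(E_j)\le e^{-R}$. Lemma A.4 then gives

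$$
\mathbb P(\theta(t)\in E,\ t<\tau)\le3me^{-R}.
$$

Before $\tau$, we have $\|r-r^{(j)}\|\le CR\eta$. It follows from (4) that

$$
D\le R^k(|r|_*+\eta)\quad\text{outside }E,\qquad D\le CR\eta\sqrt n\quad\text{on }E. \tag{10}
$$

Write

$$
\theta(t)=\xi(t)-\int_0^te^{-(t-s)}\nabla V(\theta(s))\,ds, \tag{11}
$$

where $\xi$ is a stationary Ornstein–Uhlenbeck process. Outside an event of probability at most $p^CTe^{-R}\le e^{-R/2}$, the following statements hold together.

1. The time spent in $E$ before $\tau\wedge3T$ is at most $1/n$. This follows from Fubini's theorem and Markov's inequality.
2. The integral in Lemma A.2 is at most $CR\eta^2$ at every integer $t\le3T$.
3. All head coordinates of $\xi$ have magnitude at most $R/2$ on $[0,3T]$. This fails with probability at most $CmTe^{-cR^2}$.

For $t\le\tau\wedge3T$, statements 1 and 2 and (10) give

$$
\int_{(t-1)_+}^tD^2\,ds\le CR^{2k+1}\eta^2<\delta^2 .
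$$

Statement 3, (8) and (11) give $|a_j(t)|\le R/2+2\delta<R$. By continuity, neither stopping condition is reached by time $3T$. ∎

### A.5 Proof of Theorem 1(i)

The claim is trivial for $t<1$. For $1\le t\le T$, put $d_t(z,z')=\|P_t(z,\cdot)-P_t(z',\cdot)\|_{\rm TV}$.

**Lemma A.6 (Local coalescence).** Let $z\sim\rho_s$ with $s\le T$, and let $z'$ be any random point on the same probability space. Then

$$
\mathbb E\,d_t(z,z')\le Ce^{-(1-\varepsilon)t}+e^{-R/2}+\mathbb P(\|z-z'\|>1/2).
$$

*Proof.* Fix $z,z'$ at distance at most $1/2$. Run the dynamics from both points with the same noise. Let $\Delta$ be their difference, and let $\tau_z$ be the stopping time of the first copy. At times $s'\in[t-1,t\wedge\tau_z)$, add the drift $U=\Delta/(t-s')$ to the second copy.

Inequalities (6) and (8) and Grönwall's lemma give, for $s'<t\wedge\tau_z$,

$$
\|\Delta(s')\|\le\tfrac12e^\delta e^{-(1-\varepsilon)s'}\min\{1,t-s'\}<1 .
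$$

Thus the copies meet at time $t$ if $\tau_z>t$, and $\int\|U\|^2\le Ce^{-2(1-\varepsilon)t}$. Girsanov's theorem and Pinsker's inequality yield

$$
d_t(z,z')\le Ce^{-(1-\varepsilon)t}+\mathbb P(\tau_z\le t).
$$

By the Markov property, the last term has $\rho_s$-average at most $\mathbb P(\tau\le s+t)\le e^{-R/2}$. ∎

**Chains of nearby points.** Put $t_0=p^{-3}$, and let $z_*\sim\gamma$ be independent of the trajectory. We use two kinds of pairs.

- The points $\theta(s)$ and $\theta(s+s')$, where $s\le T$ and $s'\le t_0$.
- Two points of the arc $\theta(0)\cos\beta+z_*\sin\beta$ whose angles differ by at most $t_0$. Every point of this arc has law $\gamma$.

Each pair is at distance at most $1/2$, except with probability $2e^{-R/2}$. Indeed, the Gaussian increments have covariance at most $2t_0I$, and before $\tau$ the integral in (11) has speed at most $CRn$. Lemma A.6 bounds $\mathbb E\,d_t$ for each pair by

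$$
\omega(t)=Ce^{-(1-\varepsilon)t}+3e^{-R/2}.
$$

The pair $\theta(0),\theta(s')$ gives $\|\rho_{t+s'}-\rho_t\|_{\rm TV}\le\omega(t)$. Summing over a grid of mesh $t_0$ gives

$$
\|\rho_{t'}-\rho_t\|_{\rm TV}\le p^Ce^{-(1-\varepsilon)t}+e^{-R/5}\qquad(1\le t\le t'\le T). \tag{12}
$$

For $s\le R$, join $\theta(s)$ to $\theta(0)$ along the trajectory, and then to $z_*$ along the arc. This takes at most $p^C$ pairs, so

$$
\mathbb E\|P_t(\theta(s),\cdot)-\rho_t\|_{\rm TV}\le\mathbb E\,d_t(\theta(s),z_*)\le p^C\omega(t). \tag{13}
$$

For $R<s\le T$, (12) gives $\|\rho_s-\rho_R\|_{\rm TV}\le2e^{-R/5}$. The left side of (13) is then at most $p^C\omega(t)+2e^{-R/5}$.

**The head is equilibrated.** Let $I_t$ be the Fisher information of $\rho_t$ relative to $\pi$. Entropy dissipation gives

$$
\int_0^TI_t\,dt\le\operatorname{KL}(\gamma\|\pi)\le\mathbb E_\gamma V\le Cn .
$$

The Bakry–Émery inequality for $\mu_W$ (Bakry et al., 2014, Section 5.7) gives $\mathbb E_{\rho_t}\operatorname{KL}(\rho_t(\cdot\mid W)\|\mu_W)\le I_t/2$. By Pinsker's and Jensen's inequalities, the average of $\rho_{t'}$ over $t'\in[T/2,T]$ is within $\sqrt{Cn/T}\le e^{-R/9}$ of $\nu$. Together with (12) and (13), this proves (2). ∎

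### A.6 Proof of Theorem 1(ii)

It suffices to prove the claim under $\rho_t$ for each $t\le T$. By Lemma A.4 and Proposition A.5, every function $F$ with values in $[0,1]$ satisfies

$$
\rho_tF\le e^\kappa\rho_t^{(j)}F+3e^{-R/2},\qquad\rho_t^{(j)}F\le e^\kappa\rho_tF+3e^{-R/2}.
$$

Suppose $F$ depends only on $w_1,\dots,w_j$, and let $\bar F$ be its Gaussian average over $w_j$. Then $\rho_t^{(j)}F=\rho_t^{(j)}\bar F$. Hence

$$
\rho_tF\le e^{2\kappa}\rho_t\bar F+Ce^{-R/2},\qquad\rho_t\bar F\le e^{2\kappa}\rho_tF+Ce^{-R/2}.
$$

Let $L_j$ be the conditional density of $w_j$ given $w_{<j}$ under $\rho_t$, relative to $N(0,I_d)$. Apply the two inequalities to the indicators of $\{L_j>e^{2\kappa}\}$ and $\{L_j<e^{-2\kappa}\}$, respectively. We obtain

$$
\mathbb E\int\bigl(|L_j-1|-3\kappa\bigr)_+\,dN(0,I_d)\le Ce^{-R/2}. \tag{14}
$$

Now let $h(w)$ list the features of all $2n$ inputs. Put $S=(K+I)^{1/2}$ and $Y_j=S^{-1}h(w_j)h(w_j)^\top S^{-1}$. Then $0\preceq Y_j\preceq CnI$, and the Gaussian mean of $Y_j$ is $\bar Y=S^{-1}KS^{-1}\preceq I$. By (14) and Markov's inequality, except with probability $p^Ce^{-R/2}$,

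$$
\bigl\|\mathbb E[Y_j\mid w_{<j}]-\bar Y\bigr\|_{\rm op}\le4\kappa\qquad\text{for all }j. \tag{15}
$$

We use the matrix Freedman inequality (Tropp, 2011, Theorem 1.2). Consider a self-adjoint $N\times N$ martingale started at zero, with increments of norm at most $B$. The probability that its norm reaches $z$ while its predictable quadratic variation has norm at most $v$ is at most $2N\exp(-z^2/(2v+2Bz/3))$.

Apply this to the increments $Y_j-\mathbb E[Y_j\mid w_{<j}]$, with $B=Cn$ and $z=\kappa m$. On the event (15), we may take $v=Cnm$. The resulting probability is at most $4ne^{-c\kappa^2m/n}\le e^{-R}$. Outside these exceptional events,

$$
\|S^{-1}(\widehat K_W-K)S^{-1}\|_{\rm op}\le5\kappa\le\varepsilon,
$$

which is (3). ∎

## B Appendix: Prediction bounds

### B.1 Proof of Theorem 2

We regard $\ell$ as a function on $\mathbb R^{2n}$ that depends only on the training coordinates. As before, $S=(K+I)^{1/2}$.

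**Lemma B.1 (Stability of GP classification).** Suppose (3) holds with $\varepsilon\le1/2$. Let $f^0$ and $f^1$ have laws $N(0,K)$ and $N(0,\widehat K_W)$, each reweighted by $e^{-\ell}$. Put $r^\iota=\nabla\ell(f^\iota)$ for $\iota=0,1$. Then $\mathbb E\|S^{-1}f^0\|^2\le3n$, and there is a coupling with

$$
\mathbb E\|S^{-1}(f^0-f^1)\|^2+\mathbb E\|r^0-r^1\|^2\le C\sqrt\varepsilon\,n .
$$

*Proof.* Put $N_0=(S^{-1}KS^{-1})^{1/2}$, $N_1=(S^{-1}\widehat K_WS^{-1})^{1/2}$ and $H=N_1-N_0$. Then $\|N_0\|_{\rm op}\le1$. Operator monotonicity of the square root gives $\|H\|_{\rm op}\le\sqrt\varepsilon$.

Represent $f^\iota=SN_\iota z^\iota$, where $z^\iota$ has density proportional to $\exp(-\|z\|^2/2-\ell(SN_\iota z))$. Integration by parts and the bound $-\langle f^\iota,r^\iota\rangle\le\ell(0)\le n$ give

$$
\mathbb E\|z^\iota\|^2=2n-\mathbb E\langle f^\iota,r^\iota\rangle\le3n,\qquad
\mathbb E\|N_\iota Sr^\iota\|^2\le\tfrac14\operatorname{tr}(SN_\iota^2S)+n\le Cn .
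$$

Together with (3) and $\|r^\iota\|^2\le n$, the second bound yields $\mathbb E\|Sr^\iota\|^2\le Cn$.

Run the stationary Langevin diffusions of $z^0$ and $z^1$ with the same noise. Their difference $\Delta=z^0-z^1$ satisfies

$$
\frac12\frac d{dt}\|\Delta\|^2=-\|\Delta\|^2-\langle r^0-r^1,f^0-f^1\rangle-\langle Sr^0,Hz^1\rangle+\langle Sr^1,Hz^0\rangle .
$$

The last two terms have expectation at most $C\sqrt\varepsilon\,n$. Also, $\langle r^0-r^1,f^0-f^1\rangle\ge4\|r^0-r^1\|^2$, and initially $\mathbb E\|\Delta\|^2\le12n$. At a uniform time in $[0,\varepsilon^{-1/2}]$, we therefore have

$$
\mathbb E\|\Delta\|^2+4\,\mathbb E\|r^0-r^1\|^2\le C\sqrt\varepsilon\,n .
$$

Finally, use $S^{-1}(f^0-f^1)=N_0\Delta-Hz^1$. ∎

**Training inputs.** Given $W$, the logits under $\nu$ have the law of $f^1$. On training coordinates, $|r_i^0-r_i^1|=|\operatorname{sig}(f_i^0)-\operatorname{sig}(f_i^1)|$. Use Lemma B.1 when (3) holds, and any coupling otherwise. Since $e^{-R/10}\le C\sqrt\varepsilon$, this proves Theorem 2(i).

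**Fresh inputs.** Fix $M\ge1$. For real $z,z'$, let $\operatorname{dist}(z,z')$ be the distance from $0$ to the segment joining them. Define

$$
J(z,z')=\min\{1,|z-z'|\}\,\min\bigl\{1,(2-\operatorname{dist}(z,z')/M)_+\bigr\}.
$$

This function takes values in $[0,1]$ and is $C$-Lipschitz in $(z/M,z-z')$. It satisfies

$$
|\operatorname{sig}(z)-\operatorname{sig}(z')|\le J+e^{-M},\qquad J\le Ce^{2M}|\operatorname{sig}(z)-\operatorname{sig}(z')|. \tag{16}
$$

For the first bound, distinguish whether the segment meets $[-M,M]$. For the second, if $J>0$, the segment contains a piece of length $\min\{1,|z-z'|\}$ inside $[-2M-1,2M+1]$.

Draw $2n$ observations. Use independent signs $\epsilon_i$ to assign one member of each pair $\{i,n+i\}$ to training and the other to testing. Condition on the $2n$ observations, so that $S$ does not depend on the signs.

Assumption 2 implies $\varepsilon\le\bar\varepsilon:=\log^{-2}p$. By Lemma B.1 and Markov's inequality, the coupled logits belong to

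$$
\mathcal F=\bigl\{(f^0,f^1):\ \|S^{-1}f^0\|^2\le Mn,\ \ \|S^{-1}(f^0-f^1)\|^2\le\bar\varepsilon^{1/4}n\bigr\}
$$

with overall probability at least $1-3/M-o(1)$. Put $J_i=J(f_i^0,f_i^1)$. The expected test average of $J_i$ exceeds its expected training average by at most

$$
\frac3M+o(1)+\frac1n\,\mathbb E\sup_{\mathcal F}\sum_{i\le n}\epsilon_i(J_i-J_{n+i}).
$$

For $C$-Lipschitz functions $F_i$ of vectors $v_i$, the contraction inequality of Maurer (2016) states that

$$
\mathbb E\sup\sum_i\epsilon_iF_i(v_i)\le\sqrt2\,C\,\mathbb E\sup\sum_{i,l}\epsilon_{il}v_{il},
$$

where the $\epsilon_{il}$ are independent signs. Apply it with $v_i$ consisting of coordinates $i$ and $n+i$ of $f^0/M$ and $f^0-f^1$. Since $\operatorname{tr}S^2\le Cn$, the supremum term above is at most $C(M^{-1/2}+\bar\varepsilon^{1/8})$.

By (16) and part (i), the expected training average of $J_i$ tends to zero. Applying (16) on the test set gives

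$$
\limsup\ \mathbb E|\operatorname{pred}_\nu(x)-\operatorname{pred}_{\rm GP}(x)|\le e^{-M}+CM^{-1/2}.
$$

Let $M\to\infty$. ∎

### B.2 Proof of Theorem 4

Put $\zeta=\sqrt d\,u^\top x$. Its law converges in total variation to $N(0,1)$, and $y$ is an odd function of $\zeta$ almost everywhere. The hypotheses imply $d\le n\le m$ and $p\le n^2$ for large $d$.

**The posterior generalizes.** The functions $\tanh(\beta\zeta)$, $\beta\in\mathbb R$, span a dense subspace of the odd functions in $L^2(N(0,1))$. Indeed, suppose an odd function is orthogonal to all of them. All odd Taylor coefficients of $\tanh$ are nonzero, so differentiation at $\beta=0$ shows that it is orthogonal to every odd monomial. It therefore vanishes.

Fix $\epsilon>0$, and choose $M$ with $e^{1/2-M}\le\epsilon$. There is a finite sum $F(\zeta)=\sum_{l\le L}\lambda_l\tanh(\beta_l\zeta)$ with $\mathbb E|F(\zeta)-My|\le\epsilon$ for all large $d$. Choose $\omega>0$ with $\omega\sum_l|\lambda_l|\le\epsilon$, and put $N=\lceil\sqrt{m/d}\rceil$.

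Define a product law $Q$ on the parameters. For each $l\le L$, give $N$ neurons the law

$$
a_j\sim N(\sqrt m\,\lambda_l/N,\,1),\qquad w_j\sim N(\beta_l\sqrt d\,u,\ \omega^2I),
$$

and leave all other neurons at the prior. Then

$$
\operatorname{KL}(Q\|\gamma)\le C_\epsilon(m/N+Nd)\le C_\epsilon'\sqrt{md}=o(n).
$$

Under $Q$, we can write $f_\theta(x)=F(\zeta)+e_1+e_2$. The hidden-weight fluctuations contribute $e_1$, with $\mathbb E|e_1|\le\epsilon$. The head fluctuations contribute $e_2$, which is conditionally a centered Gaussian of variance at most $1$. Since the loss is $1$-Lipschitz,

$$
\mathbb E\log(1+e^{-yf_\theta(x)})\le2\epsilon+\mathbb Ee^{-M-ye_2}\le3\epsilon .
$$

The variational bound $0\le-\log Z\le\mathbb E_QV+\operatorname{KL}(Q\|\gamma)$ gives $\mathbb E[-\log Z]\le3\epsilon n+o(n)$. As $\epsilon$ is arbitrary, $n^{-1}\log Z\to0$ in probability.

For a fixed network, the data average of $e^{-V(\theta)}$ equals $(1-\operatorname{err}(\theta))^n$. Hence

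$$
\mathbb E\int_{\{\operatorname{err}(\theta)>\epsilon\}}e^{-V}d\gamma\le e^{-\epsilon n}.
$$

Markov's inequality and division by $Z$ show that $\pi(\operatorname{err}(\theta)>\epsilon)\to0$ in probability. Thus $\operatorname{err}(\pi)\to0$ in probability.

**The Gaussian process does not generalize.** Fix the training data, and put $k=3b+1$. Gaussian integration by parts gives the GP posterior mean

$$
\bar f(x)=-\sum_i\mathbb E[r_i]\,K(x,x_i),\qquad|\mathbb E[r_i]|\le1 .
$$

The Brascamp–Lieb inequality bounds the posterior variance of $f(x)$ by $K(x,x)\le1$.

On the sphere, the Hermite expansion gives $K(x,x')=\sum_lc_l(x^\top x')^l$, with $c_l\ge0$ and $\sum_lc_l\le1$. A fresh input satisfies $\max_i|x^\top x_i|\le d^{-1/3}$ with probability $1-o(1)$. Truncating the expansion gives a polynomial $\Pi$ of degree less than $k$ with $|\bar f(x)-\Pi(x)|\le nd^{-k/3}\le1$ on this event.

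Write $x=u\sin\beta+x'\cos\beta$, where $x'$ is a unit vector orthogonal to $u$ and independent of the angle $\beta$. For fixed $x'$, the function $\Pi$ is a trigonometric polynomial in $\beta$. It either vanishes identically or has fewer than $2k$ zeros in a period.

The label alternates over the $2k+1$ intervals $\zeta\in(l,l+1)$, $0\le l\le2k$. Therefore $y\Pi\le0$ throughout at least one of them. Each interval has probability bounded below by a constant depending on $k$. Thus $y\bar f(x)\le1$ with probability at least $c$. For such inputs, Chebyshev's inequality gives $yf(x)\le3$ with posterior probability at least $3/4$. The GP error is consequently at least a constant $c'>0$.

**Transfer to the sampler.** With probability tending to one, distinct training inputs have inner products of magnitude at most $d^{-1/3}$, so $\chi_k\le2$. On this event, $R\ge(n^\alpha/2)^{1/(4k+8)}$ and Assumption 2 holds.

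By Theorem 2(ii) and Markov's inequality, $\operatorname{err}(\nu)\ge c'/2$ with probability tending to one. Theorem 1(i) then gives $\operatorname{err}(\rho_t)\ge c'/4$ for all $C\log n\le t\le T$. Since $\operatorname{err}(\pi)\to0$, the first alternative of Theorem 3 fails, and so $C_{\rm P}(\pi)>e^{R/5}$. ∎
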